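# The Size of Pareto Sets in Multicriterial Median Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Q median (Weber) objectives for one new facility in $\mathbb R^d$, with Euclidean distance or, more generally, $l_p$-distance for $1<p\le2$. Let the weights of each objective sum to one, and let $z$ be the optimal value of the max ordering problem. This value is at most the diameter of the set of existing facilities.

For $Q=2$ we show that the Pareto locations lie on a curve of length at most $Cz$. For all $Q\ge2$ and $\varepsilon\le1/\sqrt Q$ they can be covered by $(C/(\varepsilon\sqrt Q))^{Q-1}$ balls of radius $\varepsilon z$. The constant $C$ depends only on $p$, and not on the dimension, the facilities or the weights. In the Euclidean case the covering bound is best possible up to the value of $C$.

If $Q$ is fixed and no objective has colinear data, the Pareto set can be approximated within distance $\varepsilon z$ by solving $O(\varepsilon^{-(Q-1)})$ single criterion problems. The length bound fails for most norms in the plane, in the sense of Baire category. For $l_p$ with $p>3$ it cannot hold independently of the dimension.

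**Keywords:** Location Theory, Multi Criteria Problems, Fermat–Weber Problem, Metric Entropy

## 1 Introduction

The oldest problem of location theory asks for a point minimizing a weighted sum of Euclidean distances. When several decision makers disagree about the weights, this point is replaced by a set of compromises. In this paper we determine how large that set can be.

Let $Ex_1,\dots,Ex_M$ be distinct existing facilities in $\mathbb R^d$ and let $\gamma$ be a norm. For $q\in\mathcal Q=\{1,\dots,Q\}$, $Q\ge2$, consider

$$f^q(X)=\sum_{m=1}^M w^q_m\,\gamma(X-Ex_m),\qquad w^q_m\ge0,\quad \sum_m w^q_m=1. \tag{1.1}$$

A point $X$ is a **Pareto location** if no point is at least as good for all objectives and better for one. The set $\mathcal X_{par}$ of these points is not affected by the normalization of the weights. In the classification used by [Hamacher and Nickel, 1993], this is problem $1/\mathbb R^d/\bullet/\gamma/Q\text{-}\sum_{par}$. Our unit of length is the value of the max ordering problem,

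$$z:=\min_X\max_{q\in\mathcal Q}f^q(X)\le\operatorname{diam}\{Ex_1,\dots,Ex_M\}.$$

We exclude the trivial case $z=0$.

[Hamacher and Nickel, 1993] prove that for *squared* Euclidean distances $\mathcal X_{par}$ is the convex hull of the $Q$ single criterion optima. They also construct $\mathcal X_{par}$ for two rectilinear objectives in the plane. For $l_p$ with $1<p<\infty$, including the Euclidean distance, they determine only the lexicographic locations.

Planar problems with polyhedral gauges are solved in [Nickel et al., 2005], and a convergent approximation scheme for other norms is given in [Puerto and Fernández, 1998]. If each objective is the Euclidean distance to a single point, $\mathcal X_{par}$ is again a convex hull ([Kuhn, 1967]; see also [Thisse et al., 1984]). For general convex objectives, [Ward, 1989] describes the Pareto set through subproblems. Approximation results such as [Daskalakis et al., 2016] concern objective values rather than locations. We are not aware of an earlier uniform bound on the length of $\mathcal X_{par}$, even for two Euclidean objectives in the plane.

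There are three obstacles to such a bound.

- Convexity is not enough. Two smooth convex functions in the plane can have a Pareto curve of infinite length (the Tikhonov path in [Bolte and Pauwels, 2022]).
- The optimal location has no uniform modulus of continuity in the weights. Give two facilities the weights $1-t$ and $t$, and a third a negligible weight. The optimum then crosses from the first to the second in an arbitrarily short interval around $t=1/2$.
- The convex hull theorem fails badly. Let $f^1$ have weights $\frac12+\eta$ at $A$ and $\frac12-\eta$ at $P$, and let $f^2$ have these weights at $B$ and $P$. For a proper triangle $ABP$ and small $\eta$, the Euclidean Pareto curve runs from $A$ to $B$ through $P$, however close $A$ and $B$ are.

We show that, for the Euclidean and related distances, the convex hull theorem nevertheless predicts the right size. The optimum can move fast in only one direction, and it cannot turn back while it is moving fast. The observation that a Euclidean median objective has at most one nearly flat direction was used by [Cohen et al., 2016] to solve the single criterion problem. The statement about turning back, Theorem 3.5, is the main new step. Length bounds of a similar kind, with constants depending on the dimension, are known for steepest descent curves ([Manselli and Pucci, 1991]).

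Section 2 introduces the admissible norms, and Section 3 studies fast movements. Section 4 gives the length bound and an algorithm for two criteria. Section 5 treats $Q$ criteria. Section 6 presents norms for which the length bound fails, and Section 7 lists open questions.

## 2 Definitions and Basic Results

Let $\gamma^\circ$ be the dual norm. Unit vectors, balls and lengths in $\mathbb R^d$ refer to $\gamma$. Recall that $\partial\gamma(v)=\{j:\gamma^\circ(j)\le1,\ \langle j,v\rangle=\gamma(v)\}$.

### 2.1 Regular Norms

For $K\ge1$ we call $\gamma$ **$K$-regular** if

$$\langle j,e-e'\rangle^2\le K\,\bigl(2-\gamma(e+e')\bigr)\bigl(2-\langle j,e+e'\rangle\bigr) \tag{2.1}$$

for all unit vectors $e,e'$ and all $j$ with $\gamma^\circ(j)\le1$.

**Lemma 2.1.** *Let $\gamma$ be $K$-regular, let $e,e',j$ be as above, and put $\omega=2-\gamma(e+e')$. Then*

$$\gamma(e-e')^2\le4K\omega, \tag{2.2}$$

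$$\langle j,e-e'\rangle^2\le4K\omega\,(1-|\langle j,e\rangle|)+K^2\omega^2. \tag{2.3}$$

*Moreover, if $\langle v,e'\rangle=\gamma^\circ(v)$ and $\langle y,e'\rangle\le0$, then*

$$\gamma^\circ(v+y)^2\le\gamma^\circ(v)^2+(2K+1)\gamma^\circ(y)^2. \tag{2.4}$$

**Proof.** For (2.2) take $j\in\partial\gamma(e-e')$.

For (2.3) we may replace $j$ by $-j$, so assume $\langle j,e\rangle\ge0$. With $Z=|\langle j,e-e'\rangle|$, inequality (2.1) gives $Z^2\le K\omega(2-2\langle j,e\rangle+Z)$. Now use $K\omega Z\le(Z^2+K^2\omega^2)/2$.

For (2.4) put $a=\gamma^\circ(v)$ and $b=\gamma^\circ(y)$, and assume $a>0$. Choose a unit vector $e$ with $\langle v+y,e\rangle=\gamma^\circ(v+y)$. Then $\langle v,e\rangle\le a(1-\omega)$ and $\langle y,e\rangle\le\langle y,e-e'\rangle\le2b\sqrt{K\omega}$. Hence $\gamma^\circ(v+y)\le a+\min\{b,Kb^2/a\}$, and squaring gives (2.4). □

By (2.2), regular norms are strictly convex.

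**Theorem 2.2.** *For $1<p\le2$ and every $d$, the $l_p$-norm is $K$-regular with $K=512/(p-1)^2$. Every norm whose unit sphere is $C^2$ with positive curvature is $K$-regular for some $K$.*

**Proof.** The left side of (2.1) is convex in $j$ and the right side is affine. We may therefore assume $j=\nabla\gamma(u)$ for a unit vector $u$.

For $l_p$ put $\varphi(x)=|x|^p$ and $\psi=\varphi'/p$, so that $j_i=\psi(u_i)$. Let

$$N_i=\max\{|u_i|,|e_i|,|e_i'|\},\qquad \ell_i=\max\{|e_i-u_i|,|e_i'-u_i|\},$$

and omit coordinates with $N_i=0$. On $[-N_i,N_i]$ the function $\varphi$ is strongly convex with modulus $p(p-1)N_i^{p-2}$. Apply this first at the midpoint of $e_i$ and $e_i'$, using $1-x^p\le p(1-x)$, and then at $u_i$. Summation over $i$ gives

$$\sum_i(e_i-e_i')^2N_i^{p-2}\le\frac{4(2-\gamma(e+e'))}{p-1},\qquad \sum_i\ell_i^2N_i^{p-2}\le\frac{2(2-\langle j,e+e'\rangle)}{p-1}.$$

Since $\sum_i\varphi(e_i)=\sum_i\varphi(e_i')$, the mean value theorem yields $v_i$ between $e_i$ and $e_i'$ with $\sum_i\psi(v_i)(e_i-e_i')=0$. We have

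$$|\psi(u_i)-\psi(v_i)|\le8\ell_iN_i^{p-2}.$$

Indeed, if $\ell_i\ge N_i/4$ this follows from $|\psi|\le N_i^{p-1}$. Otherwise all points between $u_i$ and $v_i$ have modulus at least $N_i/2$, and there $\psi'\le2N_i^{p-2}$. The Cauchy–Schwarz inequality, applied to $\langle j,e-e'\rangle=\sum_i(\psi(u_i)-\psi(v_i))(e_i-e_i')$, now gives (2.1).

In the case of positive curvature, $\nabla\gamma$ is Lipschitz on the unit sphere and $1-\langle\nabla\gamma(u),e\rangle$ is comparable to $\gamma(u-e)^2$. Write

$$\langle j,e-e'\rangle=\langle j-\nabla\gamma(e),e-e'\rangle+1-\langle\nabla\gamma(e),e'\rangle.$$

Its modulus is at most a constant times $\gamma(e-e')\,(\gamma(u-e)+\gamma(u-e'))$. Up to constants, the squares of these two factors are bounded by the two brackets in (2.1). □

In the rest of this section and in Sections 3–5, $\gamma$ is $K$-regular. The letter $C$ denotes constants which depend only on $K$ and may change from line to line.

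### 2.2 Scalarization

After translating and dividing all lengths by $z$, we have $f^q(0)\le1$ for all $q$. The proofs use only this inequality, so $z$ may be replaced by any upper bound throughout.

Let $\Lambda=\{\lambda\in\mathbb R^Q:\lambda\ge0,\ \sum_q\lambda_q=1\}$ and $f_\lambda=\sum_q\lambda_qf^q$. Every Pareto location minimizes some $f_\lambda$ ([Geoffrion, 1968]). Every such minimizer $X$ lies in the ball

$$\mathcal B=\{X:\gamma(X)\le2\},$$

because $\gamma(X)\le f_\lambda(X)+f_\lambda(0)\le2$.

We call the problem **non-colinear** if, for each $q$, the facilities with $w_m^q>0$ do not lie on one line. Then every $f_\lambda$ is strictly convex. Its minimizer $X(\lambda)$ is unique and continuous in $\lambda$, and $\mathcal X_{par}=\{X(\lambda):\lambda\in\Lambda\}$. The next lemma reduces the general case to this one.

**Lemma 2.3.** *Let $\bar f=\frac1Q\sum_qf^q$. At least one of the following holds.*

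1. *$\mathcal X_{par}$ lies in a segment of length at most $4$.*
2. *The problems with objectives $(1-\eta)f^q+\eta\bar f$, $0<\eta<1$, are non-colinear. Their Pareto sets increase as $\eta\downarrow0$, and $\mathcal X_{par}$ lies in the closure of their union.*

**Proof.** Suppose that all facilities with positive weight in $\bar f$ lie on a line. A projection of norm one onto this line strictly improves every point off the line, by strict convexity of $\gamma$. This gives 1.

Otherwise $\bar f$ is strictly convex, and the union in 2 consists of the minimizers of the $f_\lambda$ with $\lambda>0$. Let $X\in\mathcal X_{par}$. No $Y\ne X$ satisfies $f^q(Y)\le f^q(X)$ for all $q$, since $(X+Y)/2$ would dominate $X$. Let $Y_\eta$ minimize

$$\sum_q\bigl(\max\{0,f^q(Y)-f^q(X)\}+\eta f^q(Y)\bigr).$$

By subdifferential calculus, $Y_\eta$ minimizes some $f_\lambda$ with $\lambda>0$. Comparison with $Y=X$ shows that $Y_\eta\to X$ as $\eta\to0$. □

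For a family $Z=(Z_m)$ and a set $A$ of indices we write

$$E_\lambda Z=\sum_q\lambda_q\sum_mw^q_mZ_m,\qquad P_\lambda(A)=E_\lambda\mathbf 1_A,$$

and $E_qZ=\sum_m w_m^qZ_m$. Put $R_m=\gamma(Ex_m)+4$, so that $E_\lambda R\le5$. On $\Lambda$ we use the Hellinger distance

$$h(\lambda,\mu)=\Bigl(\sum_q\bigl(\sqrt{\lambda_q}-\sqrt{\mu_q}\bigr)^2\Bigr)^{1/2}.$$

Factor $\lambda_q-\mu_q=(\sqrt{\lambda_q}-\sqrt{\mu_q})(\sqrt{\lambda_q}+\sqrt{\mu_q})$ and note that $(E_qZ)^2\le5E_q[Z^2/R]$. The Cauchy–Schwarz inequality then gives

$$\sum_q|\lambda_q-\mu_q|\le2h(\lambda,\mu),\qquad |P_\lambda(A)-P_\mu(A)|\le h(\lambda,\mu), \tag{2.5}$$

$$|E_\lambda Z-E_\mu Z|\le\sqrt{10}\;h(\lambda,\mu)\,\bigl(E_\lambda[Z^2/R]+E_\mu[Z^2/R]\bigr)^{1/2}. \tag{2.6}$$

## 3 Fast Movements of the Optimal Location

In this section the problem is non-colinear.

By **subgradients at $X$** we mean a family $j=(j_m)$ with $j_m\in\partial\gamma(X-Ex_m)$. A point $X\in\mathcal B$ is **$\tau$-stationary for $\lambda$** if it has subgradients with $\gamma^\circ(E_\lambda j)\le\tau$. The point $X(\mu)$ has subgradients with $E_\mu j=0$. By (2.5), the same subgradients show that it is $2h(\lambda,\mu)$-stationary for $\lambda$.

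Given $j$ and a unit vector $\delta$, we put

$$\beta_m(\delta)=1-|\langle j_m,\delta\rangle|.$$

This measures how far the direction from $Ex_m$ to $X$ is from $\pm\delta$.

**Lemma 3.1.** *Let $X$ and $Y=X+s\delta$ lie in $\mathcal B$, where $s>0$ and $\gamma(\delta)=1$. Let $j$ be subgradients at $X$. With $c=1/(200K)$,*

$$f_\lambda(Y)\ge f_\lambda(X)+s\langle E_\lambda j,\delta\rangle+cs^2E_\lambda[\beta(\delta)/R].$$

**Proof.** Fix $m$ and omit it from the notation. Put $v=X-Ex$ and $r=\gamma(v)$, and note that $r,s\le R$. We must show that

$$G:=\gamma(v+s\delta)-r-s\langle j,\delta\rangle\ge cs^2\beta/R.$$

If $r=0$, then $G\ge s\beta$ and we are done. Otherwise put

$$u=v/r,\quad \sigma=s/(2R)\le\tfrac12,\quad N=\gamma(u+\sigma\delta)\in[\tfrac12,\tfrac32],\quad g=N-1-\sigma\langle j,\delta\rangle\ge0.$$

Since $\sigma\le s/r$, convexity gives $G\ge sg/\sigma$.

Let $e'=(u+\sigma\delta)/N$. Then $2-\gamma(u+e')\le2-\langle j,u+e'\rangle=g/N\le2g$. Choose $k\in\partial\gamma(\delta)$, and put $a=\langle k,u\rangle$ and $T=1-a\langle j,\delta\rangle$. Then

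$$T\ge\max\{1-|a|,\beta\},\qquad N\langle k,e'-u\rangle=\sigma T-ga.$$

Inequality (2.3), applied to $u,e',k$, yields $\sigma T\le5\sqrt{KgT}+4Kg$. This forces $g\ge\sigma^2T/(100K)$. Hence $G\ge s\sigma\beta/(100K)$, as required. □

Fix $\lambda^0\in\Lambda$, and call $\lambda$ **near** $\lambda^0$ if $h(\lambda,\lambda^0)\le1/10$. Let $\eta_0=1/(1024K)$. A unit vector $\delta$ is an **axis** of $\lambda^0$ if, for some subgradients at some point, both sets

$$A^\pm=\{m:\pm\langle j_m,\delta\rangle\ge1-\eta_0\}$$

have $P_{\lambda^0}$-weight greater than $1/3$.

**Lemma 3.2.** *Any two axes $\delta,\tilde\delta$ of $\lambda^0$ satisfy $\gamma(\delta-\tilde\delta)\le\frac14$ or $\gamma(\delta+\tilde\delta)\le\frac14$.*

**Proof.** Let $A^\pm$ and $\tilde A^\pm$ be the corresponding sets. By their weights, each of the four sets meets a set of the other pair. After replacing $\tilde\delta$ by $-\tilde\delta$ if necessary, there are therefore indices $m\in A^+\cap\tilde A^+$ and $m'\in A^-\cap\tilde A^-$.

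Let $X$ be the point belonging to $\delta$. Let $r$ and $r'$ be its distances from $Ex_m$ and $Ex_{m'}$; they are not both zero. By (2.2),

$$\gamma(X-Ex_m-r\delta)\le r/16,\qquad \gamma(X-Ex_{m'}+r'\delta)\le r'/16.$$

So $(Ex_{m'}-Ex_m)/(r+r')$ is within $1/16$ of $\delta$, and the unit vector in this direction is within $1/8$ of $\delta$. The same unit vector is within $1/8$ of $\tilde\delta$. □

If $\lambda^0$ has an axis $e$, we fix a linear functional $\xi$ of norm one with $\xi(e)=1$. Otherwise we put $\xi=0$. We call $\xi$ the **axial coordinate** of $\lambda^0$. By Lemma 3.2, every axis satisfies $|\xi(\delta)|\ge3/4$, and two axes on which $\xi$ has the same sign have distance at most $1/2$.

**Lemma 3.3.** *There is a constant $L_0=L_0(K)$ with the following property. Let $\lambda$ be near $\lambda^0$, and let $X$ and $Y=X+s\delta$ be $\tau$-stationary for $\lambda$, where $\gamma(\delta)=1$. Let $j$ be subgradients at $X$ with $\gamma^\circ(E_\lambda j)\le\tau$. If $s>L_0\tau$, then $\delta$ is an axis of $\lambda^0$ and*

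$$E_\lambda[\beta(\delta)/R]\le\frac{2\tau}{cs}\le\frac1{400}. \tag{3.1}$$

*Consequently any two points which are $\tau$-stationary for $\lambda$ satisfy*

$$\gamma(X-Y)\le L_0\tau+2|\xi(X)-\xi(Y)|. \tag{3.2}$$

**Proof.** Let $S$ be the left side of (3.1). Stationarity of $Y$ gives $f_\lambda(Y)\le f_\lambda(X)+\tau s$. Lemma 3.1 gives $f_\lambda(Y)\ge f_\lambda(X)-\tau s+cs^2S$. This proves (3.1) for large $L_0$.

Since $0\le\beta\le1$, we have $E_\lambda\beta\le\sqrt{5S}$. Hence $\kappa:=P_\lambda(\beta>\eta_0)\le\sqrt{5S}/\eta_0$. Moreover,

$$P_\lambda(A^+)+P_\lambda(A^-)=1-\kappa,\qquad |P_\lambda(A^+)-P_\lambda(A^-)|\le\tau+\eta_0+\kappa.$$

Here $S\le2/(cL_0)$ and $\tau<4/L_0$. For large $L_0$ both sets therefore have $P_\lambda$-weight at least $0.45$. By (2.5) their $P_{\lambda^0}$-weight is at least $0.35$, so $\delta$ is an axis. □

**Lemma 3.4.** *Let $\lambda',\lambda''$ be near $\lambda^0$, let $j$ be subgradients at a point $X$, and let $\delta',\delta''$ be unit vectors with $\gamma(\delta'-\delta'')\le1/2$. Suppose that*

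$$S:=\max\{E_{\lambda'}[\beta(\delta')/R],\ E_{\lambda''}[\beta(\delta'')/R]\}\le1/400.$$

*Then $S>0$ and $2-\gamma(\delta'+\delta'')\le200S$.*

**Proof.** If $\beta_m(\delta')=0$, then $Ex_m$ lies on the line $X+\mathbb R\delta'$ by (2.2). Non-colinearity therefore gives $S>0$.

By Markov's inequality and (2.5), the three events

$$R>10,\qquad \beta(\delta')/R>10S,\qquad \beta(\delta'')/R>10S$$

have $P_{\lambda'}$-weight at most $0.5$, $0.1$ and $0.3$. So some index $m$ satisfies $\beta_m(\delta'),\beta_m(\delta'')\le100S\le1/4$. The numbers $\langle j_m,\delta'\rangle$ and $\langle j_m,\delta''\rangle$ differ by at most $1/2$ and thus have the same sign. Hence $\gamma(\delta'+\delta'')\ge|\langle j_m,\delta'+\delta''\rangle|\ge2-200S$. □

We can now show that the axial coordinate has no peak which is steep on both sides.

**Theorem 3.5.** *There is a constant $L=L(K)\ge2L_0$ such that, whenever $\lambda',\lambda''$ are near $\lambda^0$ and $\lambda$ lies on the segment between them,*

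$$\xi(X(\lambda))\le\max\bigl\{\xi(X(\lambda'))+Lh(\lambda,\lambda'),\ \ \xi(X(\lambda''))+Lh(\lambda,\lambda'')\bigr\}.$$

*The same holds for $-\xi$.*

**Proof.** Suppose that the inequality fails for $\xi$; the argument for $-\xi$ is identical. Then $\lambda$ is not an endpoint of the segment. Put $X=X(\lambda)$, $h'=h(\lambda,\lambda')$ and $h''=h(\lambda,\lambda'')$, and write

$$X(\lambda')=X+s'\delta',\qquad X(\lambda'')=X+s''\delta''$$

with unit vectors $\delta',\delta''$. Then $s'>Lh'$ and $s''>Lh''$, and $\xi$ is negative on both $\delta'$ and $\delta''$.

Choose subgradients $j$ at $X$ with $E_\lambda j=0$. By Lemma 3.3 both $\delta'$ and $\delta''$ are axes, so $\gamma(\delta'-\delta'')\le1/2$. By (3.1), Lemma 3.4 applies. By symmetry we may assume that the maximum defining $S$ is $E_{\lambda''}[\beta(\delta'')/R]$. Put

$$Z_m=\langle j_m,\delta'-\delta''\rangle.$$

We estimate $E_{\lambda''}Z$ from both sides.

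The optimality of $X(\lambda')$ and $X(\lambda'')$, together with Lemma 3.1, gives

$$\langle E_{\lambda'}j,\delta'\rangle\le0,\qquad \langle E_{\lambda''}j,\delta''\rangle\le-cs''S.$$

Since $E_\lambda j=0$, the vector $E_{\lambda''}j$ is a negative multiple of $E_{\lambda'}j$. Hence $\langle E_{\lambda''}j,\delta'\rangle\ge0$, and

$$E_{\lambda''}Z\ge cs''S. \tag{3.3}$$

On the other hand, (2.3) and Lemma 3.4 give

$$Z_m^2\le CS\min\{\beta_m(\delta'),\beta_m(\delta'')\}+CS^2.$$

So the mean of $Z^2/R$ is at most $CS^2$ under $\lambda'$ and under $\lambda''$, and therefore also under $\lambda$. Since $E_\lambda Z=0$, inequality (2.6) gives

$$E_{\lambda''}Z\le Ch''S. \tag{3.4}$$

The number $S$ can be arbitrarily small, but it is positive and cancels between (3.3) and (3.4). We obtain $s''\le Ch''$ with $C$ independent of $L$. This is a contradiction once $L>C$. □

## 4 Bicriterial Problems

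Let $Q=2$. For $0\le\theta\le\pi/2$ put $\lambda(\theta)=(\cos^2\theta,\sin^2\theta)$, so that $h(\lambda(\theta),\lambda(\theta'))\le|\theta-\theta'|$. For a non-colinear problem, the **Pareto curve** $X_\theta=X(\lambda(\theta))$ traces exactly $\mathcal X_{par}$.

### 4.1 The Length of the Pareto Curve

**Theorem 4.1.** *Let $\gamma$ be $K$-regular and $Q=2$. Then $\mathcal X_{par}$ lies on a curve of length at most $Cz$, where $C$ depends only on $K$. For a non-colinear problem, the Pareto curve itself has length at most $Cz$.*

**Proof.** Assume first that the problem is non-colinear. Divide $[0,\pi/2]$ into eight intervals of length at most $1/5$, and let $I$ be one of them. Let $\lambda^0$ correspond to its midpoint, so that $\lambda(\theta)$ is near $\lambda^0$ for all $\theta\in I$. Put $u(\theta)=\xi(X_\theta)$ and, with $\theta'$ ranging over $I$,

$$u_-(\theta)=\min_{\theta'\le\theta}\bigl(u(\theta')+L(\theta-\theta')\bigr),\qquad u_+(\theta)=\min_{\theta'\ge\theta}\bigl(u(\theta')+L(\theta'-\theta)\bigr).$$

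Clearly $-2\le u_\pm\le u\le2$. Theorem 3.5 says that

$$u=\max\{u_-,u_+\}.$$

The function $u_-(\theta)-L\theta$ is nonincreasing, and $u_+(\theta)+L\theta$ is nondecreasing. So each of $u_\pm$ has total variation at most $4+2L|I|$, and $u$ has total variation at most $8+4L|I|$. By (3.2),

$$\gamma(X_\theta-X_{\theta'})\le2L_0|\theta-\theta'|+2|u(\theta)-u(\theta')|\qquad(\theta,\theta'\in I).$$

Summing over a partition of $I$, and then over the eight intervals, bounds the length by $C$.

In general we apply Lemma 2.3. Its first case is immediate. In the second case the Pareto curves of the modified problems are nested subarcs of one open curve. That curve has length at most $C$, so it extends continuously to its endpoints, and the extended curve contains $\mathcal X_{par}$. □

### 4.2 Approximating $1/\mathbb R^d/\bullet/\gamma/2\text{-}\sum_{par}$

A long part of the curve may be traversed in an arbitrarily short parameter interval. The next lemma shows that such a part is almost straight, so it need not be sampled.

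**Lemma 4.2.** *Consider a non-colinear problem. Let $h=\theta''-\theta'>0$ and $\ell=\gamma(X_{\theta''}-X_{\theta'})$. The Hausdorff distance between the arc $\{X_\theta:\theta'\le\theta\le\theta''\}$ and its chord is at most $C(hz+\sqrt{h\ell z})$.*

**Proof.** Let $z=1$. We may assume $h\le1/5$, since all points lie in $\mathcal B$. Let $\lambda^0$ correspond to the midpoint of the interval. For a point $X$ on the arc write $X_{\theta'}=X+s'\delta'$ and $X_{\theta''}=X+s''\delta''$, and put $s=\min\{s',s''\}$. If $s\le2Lh$, then $X$ is close enough to an endpoint.

Otherwise $\delta'$ and $\delta''$ are axes. By Theorem 3.5, $\xi$ has opposite signs on them, so $\ell\ge\frac34(s'+s'')\ge s$. Apply Lemma 3.4 to $\delta'$ and $-\delta''$. By (3.1) we have $S\le4h/(cs)$, and (2.2) gives $\gamma(\delta'+\delta'')\le C\sqrt{h/s}$. The chord contains the point

$$X+\frac{s's''}{s'+s''}(\delta'+\delta''),$$

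whose distance from $X$ is at most $C\sqrt{hs}\le C\sqrt{h\ell}$.

Thus the arc stays within $r=C(h+\sqrt{h\ell})$ of the chord. Conversely, take a functional of norm one which norms the chord. By continuity it takes on the arc every value that it takes on the chord. So every point of the chord is within $2r$ of the arc. □

**Algorithm 4.1.** *Approximating $\mathcal X_{par}$ for $Q=2$, given $z$ and $0<\varepsilon<1$*

1. *Start with the interval $[0,\pi/2]$, and compute $X_0$ and $X_{\pi/2}$.*
2. *While some interval $[\theta',\theta'']$ of length $h$ satisfies*
$$h\,\bigl(h+\gamma(X_{\theta''}-X_{\theta'})/z\bigr)>\varepsilon^2,$$
*bisect it and solve the single criterion problem at its midpoint.*
3. **Output:** *the polygonal path through the computed points, in the order of $\theta$.*

**Theorem 4.3.** *For a non-colinear problem with a $K$-regular norm, Algorithm 4.1 solves at most $C/\varepsilon$ single criterion median problems. Its output has Hausdorff distance at most $C\varepsilon z$ from $\mathcal X_{par}$.*

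**Proof.** The accuracy follows from Lemma 4.2. There are $O(1/\varepsilon)$ dyadic intervals of length greater than $\varepsilon/2$. If an interval of length $h\le\varepsilon/2$ is bisected, its chord is longer than $3\varepsilon^2z/(4h)$. By Theorem 4.1 this happens for at most $Ch/\varepsilon^2$ intervals of length $h$. The sum of these numbers over the dyadic lengths $h\le\varepsilon/2$ is at most $C/\varepsilon$. □

## 5 Q-criteria Median Problems

### 5.1 Covering the Pareto Set

Let $|\cdot|$ denote the Euclidean norm on $\mathbb R^Q$. For $t\in\mathbb R^Q_{\ge0}\setminus\{0\}$ put $\lambda(t)=(t_q^2/|t|^2)_{q}$. Then

$$h(\lambda(t),\lambda(t'))\le|t-t'|/\min\{|t|,|t'|\}. \tag{5.1}$$

Fix an integer $n\ge20$ and put $\rho=n\sqrt Q$. A **cell** is a $(Q-1)$-dimensional unit cube of the integer grid in $\mathbb R^Q_{\ge0}$ which

- lies in a hyperplane $t_q=2^kn$ with $q\in\mathcal Q$ and $k\in\{0,1,2,\dots\}$, and
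- contains a point with $\rho\le|t|\le2\rho$.

Every $\lambda\in\Lambda$ equals $\lambda(t)$ for a point $t$ of some cell. Indeed, as $|t|$ grows from $\rho$ to $2\rho$ along a ray, the largest coordinate starts at a value of at least $n$ and doubles.

All points of cells satisfy $\rho/2\le|t|\le3\rho$. By (5.1), the weight vectors belonging to one cell have mutual distance at most $2/n\le1/10$.

A **grid line** is a coordinate-parallel half-line in $\mathbb R^Q_{\ge0}$, starting on a coordinate hyperplane, which contains an edge of a cell. Along a grid line, $\lambda(t)$ moves monotonically on a segment of $\Lambda$ which ends in a vertex of $\Lambda$. So each grid line defines a bicriterial problem with objectives of the form $f_\mu$ and $f^i$.

The coordinates of a point of a cell have sum at most $3nQ$. For $k<Q$, the number of nonnegative integer $k$-vectors with sum at most $3nQ$ is at most $(4nQ)^k/k!\le e^{4Q}n^k$. At most $2Q^2$ hyperplanes occur. Therefore

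$$\#\{\text{cells}\}\le C^Qn^{Q-1},\qquad \#\{\text{grid lines}\}\le C^Qn^{Q-2}. \tag{5.2}$$

For a non-colinear problem write $X[t]=X(\lambda(t))$. For each cell $\Gamma$ fix one of its weight vectors as $\lambda^0$, and let $\xi_\Gamma$ be the axial coordinate.

**Lemma 5.1.** *For a non-colinear problem and $t\in\Gamma$, the value $\xi_\Gamma(X[t])$ is within $2LQ/\rho$ of the interval spanned by the values at the vertices of $\Gamma$.*

**Proof.** Apply Theorem 3.5 to the segment through $t$ in $\Gamma$ in one coordinate direction. By (5.1), moving to a suitable end of this segment decreases $\xi_\Gamma(X[t])$ by at most $2L/\rho$. After $Q-1$ such moves we reach a vertex. The same argument applies to $-\xi_\Gamma$. □

Now we can prove the main result.

**Theorem 5.2.** *Let $\gamma$ be $K$-regular, $Q\ge2$ and $0<\varepsilon\le1/\sqrt Q$. Then $\mathcal X_{par}$ can be covered by at most*

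$$\Bigl(\frac{C}{\varepsilon\sqrt Q}\Bigr)^{Q-1}$$

*closed balls of radius $\varepsilon z$, where $C$ depends only on $K$.*

**Proof.** By compactness, a bound of this kind passes to the closure of a bounded increasing union. It also holds for a segment of length $4z$. By Lemma 2.3 we may thus assume that the problem is non-colinear. Let $z=1$.

Let $\ell(\Gamma)$ be the sum of $\gamma(X[t]-X[t'])$ over the edges $tt'$ of $\Gamma$. By Theorem 4.1, the corresponding sum over all edges on one grid line is at most $C$. Each edge belongs to at most $Q2^Q$ cells. Hence (5.2) gives

$$\sum_\Gamma\ell(\Gamma)\le C^Qn^{Q-2}. \tag{5.3}$$

We claim that for every $t\in\Gamma$ there is a vertex $\hat t$ of $\Gamma$ such that $X[t]$ is $(C/\rho)$-stationary for $\lambda(\hat t)$. We use a standard greedy choice of signs, a deterministic form of Maurey's rounding argument.

Take subgradients at $X[t]$ with $E_{\lambda(t)}j=0$, and put $g_q=E_qj$. Then $\gamma^\circ(g_q)\le1$ and $\sum_qt_q^2g_q=0$. Round the free coordinates one after another to an end $\hat t_q$ of their range in $\Gamma$. Each step adds $(\hat t_q^2-t_q^2)g_q$ to the sum. The coefficient has modulus at most $2t_q+1$, and we may choose it nonnegative or nonpositive. We choose it so that (2.4) applies, and obtain

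$$\gamma^\circ\Bigl(\sum_q\hat t_q^2g_q\Bigr)^2\le(2K+1)\sum_q(2t_q+1)^2\le C\rho^2.$$

Taking square roots and dividing by $|\hat t|^2\ge\rho^2/4$ proves the claim.

By Lemma 5.1, the values $\xi_\Gamma(X[t])$ for $t\in\Gamma$ can be covered by at most $1+4LQ+\rho\,\ell(\Gamma)$ intervals of length $1/\rho$. Group the points $X[t]$ by this interval and by the vertex $\hat t$. By (3.2), each group has diameter at most $C_1/\rho$, where $C_1$ depends only on $K$. By (5.2) and (5.3), the total number of groups is at most

$$\sum_\Gamma2^Q\bigl(1+4LQ+\rho\,\ell(\Gamma)\bigr)\le C^Qn^{Q-1}\le(C^2n)^{Q-1}.$$

Finally take $n=\lceil\max\{20,C_1\}/(\varepsilon\sqrt Q)\rceil$. □

**Corollary 5.3.** *For the Euclidean distance, the $(Q-1)$-dimensional Hausdorff measure of $\mathcal X_{par}$ is at most $(Cz)^{Q-1}/(Q-1)!$ with an absolute constant $C$. In the Euclidean case, this bound and Theorem 5.2 are best possible up to the value of $C$.*

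**Proof.** Put $k=Q-1$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. The first statement follows by letting $\varepsilon\to0$ in Theorem 5.2.

For the second, let $f^q$ be the distance to the $q$-th unit vector of $\mathbb R^Q$. Then $z\le1$, and $\mathcal X_{par}$ is the simplex spanned by these vectors ([Kuhn, 1967]). Its volume is at least $1/k!$. Comparing volumes shows that at least $(5\varepsilon\sqrt Q)^{-k}$ balls of radius $\varepsilon$ are needed. □

### 5.2 Approximating $1/\mathbb R^d/\bullet/\gamma/Q\text{-}\sum_{par}$

The grid also gives an approximate reduction to bicriterial problems.

**Algorithm 5.1.** *Approximating $\mathcal X_{par}$, given $z$ and $0<\varepsilon<1$*

1. *Put $n=\max\{20,\lceil\sqrt Q/\varepsilon\rceil\}$.*
2. *For every grid line, apply Algorithm 4.1 with the given $z$ and $\varepsilon$ to its bicriterial problem.*
3. **Output:** *the union of the resulting polygonal paths.*

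**Theorem 5.4.** *For a non-colinear problem with a $K$-regular norm, the output of Algorithm 5.1 has Hausdorff distance at most $C\varepsilon z$ from $\mathcal X_{par}$. For fixed $K$ and $Q$, the algorithm solves $O(\varepsilon^{-(Q-1)})$ single criterion median problems.*

**Proof.** The count follows from (5.2) and Theorem 4.3. All the Pareto curves used lie in $\mathcal X_{par}$. It remains to show that every $X[t]$, $t\in\Gamma$, is close to one of them. Let $z=1$.

The union of the edges of $\Gamma$ is connected. By Lemma 5.1 and continuity, it contains a point $t'$ with $|\xi_\Gamma(X[t])-\xi_\Gamma(X[t'])|\le2LQ/\rho$. Both locations are $(4/n)$-stationary for $\lambda(t)$. By (3.2) their distance is at most $C\sqrt Q/n\le C\varepsilon$. □

## 6 Median Problems with Other Distances

The following two results show that Theorem 4.1 needs an assumption on the norm.

### 6.1 General Norms in the Plane

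**Theorem 6.1.** *There is a residual set of norms on $\mathbb R^2$, all smooth and strictly convex, with the following property. For each of them, the ratio of the length of the Pareto curve to the diameter of the set of existing facilities is unbounded over non-colinear bicriterial problems.*

**Proof.** Start with any polygonal norm $\gamma_0$. Choose coordinates $(x,y)$ such that the vertical direction passes through a vertex of its unit ball and the horizontal direction does not. Fix a small $\eta>0$. Given $N$, put

$$\gamma=\gamma_0+\eta\max\{|y|,\theta|x|\},\qquad \Omega=\{|x|\le\tfrac34,\ |y|\le(4N+2)\theta\},$$

where $\theta>0$ is sufficiently small. We use three kinds of facilities.

- The points $((-1)^k,4k\theta)$ for $k=1,\dots,N$. On $\Omega$, the distance to the $k$-th point is an affine function plus $\eta\max\{|y-4k\theta|,\theta(1-(-1)^kx)\}$.
- The points $(\pm\frac12,T)$ for a large fixed $T$. On $\Omega$, their distance functions are affine plus a positive multiple of $|x\mp\frac12|$.
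- Two opposite pairs of fixed distant points, in non-horizontal directions through the interiors of two non-parallel edges of the unit ball of $\gamma_0$. Their distance functions are affine on $\Omega$, and their gradients positively span the plane.

The facilities stay in a bounded set independent of $N$. The last four allow us to add any linear function. So there are two median objectives which, before normalization and up to additive constants, equal $F+Ny$ and $F-Ny$ on $\Omega$, where

$$F=|x-\tfrac12|+|x+\tfrac12|+\sum_{k=1}^N\max\{|y-4k\theta|,\theta(1-(-1)^kx)\}.$$

Consider their convex combination $F-(2k-1-N)y$. On the part of $\Omega$ with $|y-4k\theta|\le2\theta$, it equals a constant plus

$$2\max\{|x|,\tfrac12\}+\max\{|y-4k\theta|,\theta(1-(-1)^kx)\}.$$

Its minimizers there are the points with $x=(-1)^k/2$ and $|y-4k\theta|\le\theta/2$. They are interior points, so by convexity they are exactly the global minimizers. The first coordinate of the optimum thus alternates between $\frac12$ and $-\frac12$ as $k$ increases.

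Sets of minimizers depend upper semicontinuously on the norm. For every strictly convex norm close enough to $\gamma$, the first coordinate of the Pareto curve therefore has variation at least $(N-1)/2$.

Polygonal norms are dense. So for every $b$ there is a dense open set of norms whose strictly convex members admit a ratio greater than $b$. Intersect these sets for $b=1,2,\dots$ with the residual set of smooth, strictly convex norms ([Klee, 1959]). □

### 6.2 $l_p$-Distances for $p>3$

**Theorem 6.2.** *Let $3<p<\infty$. For all large $d$ there is a non-colinear bicriterial problem in $l_p^d$ whose facilities have diameter $2$ and whose Pareto curve has length at least*

$$c_p\,d^{\min\{p-3,\,1\}/(p-1)},\qquad c_p>0.$$

**Proof.** Take the facilities $\pm e_i$, $i=1,\dots,d$, where $e_i$ is the $i$-th unit vector. For $0\le t\le1$ give them the weights

$$w_{\pm i}(t)=\frac{1\pm(t-i/d)}{2d}.$$

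The two objectives correspond to $t=0$ and $t=1$. Let $X=(x_1,\dots,x_d)$ be the optimum at $t$; it lies in $\mathcal B$. Put $\psi(x)=|x|^{p-1}\operatorname{sgn}x$. Constants implied by $O(\cdot)$ depend only on $p$.

Consider the $i$-th coordinate of the optimality condition. Each facility other than $\pm e_i$, of weight $w$ and at distance $r\in(0,3]$, contributes $w\psi(x_i)/r^{p-1}$. The remaining facilities have total weight at most $2/d$. Hence $|x_i|^{p-1}=O(1/d)$ and $\|X\|_p^p=O(d^{-1/(p-1)})$.

For large $d$ all distances therefore lie in $[\frac12,2]$, and the condition reads

$$A\,\psi(x_i)=w_{+i}\,G(x_i)-w_{-i}\,G(-x_i),\qquad G(x)=\Bigl(1+\frac{\sigma}{(1-x)^p}\Bigr)^{-(p-1)/p}.$$

Here $0<A=O(1)$ and $\sigma=\sum_{k\ne i}|x_k|^p=O(d^{-1/(p-1)})$. On $[-\frac12,\frac12]$ we have $G=1-O(\sigma)$ and $G'=O(\sigma)$.

At $t=i/d$, symmetry and uniqueness give $x_i=0$. At $t=(i+1)/d$, the condition gives

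$$d^{-2}=O\bigl(|x_i|^{p-1}+\sigma|x_i|/d\bigr).$$

So $d\,|x_i|$ is at least a positive constant times $d^{\min\{p-3,1\}/(p-1)}$. Summing the displacements over the intervals $[i/d,(i+1)/d]$, $i=1,\dots,d-1$, proves the claim. □

## 7 Conclusions

For squared Euclidean distances, the Pareto set of $Q$ median objectives is the convex hull of $Q$ points. For the Euclidean distance itself this description fails, but its consequences for the size of the set remain true. Up to an absolute scale factor, the worst-case covering numbers at radii up to $z/\sqrt Q$ and the worst-case volume are those of a regular simplex with $Q$ vertices and edge length $z$.

The length and covering bounds hold for all regular norms, in particular for $l_p$ with $1<p\le2$. For non-colinear data they lead to approximation algorithms whose number of steps does not depend on the dimension or the data. Each step is one single criterion problem, which we have assumed to be solved exactly.

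Several questions remain open. We have not optimized the constants. For $2<p\le3$ we do not know whether a dimension-free length bound holds. For $2<p<\infty$ our method gives no length bound even in the plane. In view of Theorem 6.1, it would also be interesting to characterize the planar norms which admit such a bound.
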